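# Parallel-in-Time Iterations with Time-Dependent Coefficients: A Square-Root Barrier for Stable Problems and Its Removal for Smooth Periodic Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $y'+Ay=g$ with constant $A$, stability of the time-integrator lets the block $\alpha$-circulant iteration solve $N$ time steps in a number of parallel rounds of shifted linear solves that does not grow with $N$. We study what remains of this when $A$ depends on time.

We first treat the wave equation with $C^\infty$ space- and time-dependent coefficients, discretized by finite differences on a periodic grid in any dimension, with bounded CFL number. For every $\delta>0$ we construct an iteration that reaches tolerance $\varepsilon$ in $O(N^\delta\log(N/\varepsilon))$ rounds, with $O(N\log^2N\log(N/\varepsilon))$ frozen-coefficient solves in total. The data may be arbitrarily rough. The integrator may be any conservative or strictly dissipative one-step method whose stability function has no zeros on the relevant segment of the imaginary axis.

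We then show that stability and smoothness in time alone cannot give such a result. For A-stable methods and accretive $A(t)$ with $\|A\|,\|A'\|\le N$, order $\sqrt N$ rounds suffice up to logarithms. Already for skew-Hermitian $A_0+tA_1$ of large dimension, every deterministic algorithm that accesses the matrices through products and solves with backward error $\epsilon_0$ needs $c\sqrt{N/\log N}/\log(1/\epsilon_0)$ rounds.

## 1. Introduction

This paper concerns the parallel-in-time (PinT) solution of
$$y'+A(t)y=g(t,y),\qquad 0\le t\le1,\quad A(t)\in\mathbb C^{m\times m},\tag{1.1}$$
where the stiff part $A(t)$ changes with time. Two standard examples come from discretizing in space:

- the wave equation $u_{tt}-\nabla\cdot(a(t,x)\nabla u)=f$ in a time-varying medium;
- the transport equation $u_t+b(t,x)\cdot\nabla u=f$ with an unsteady velocity.

Let $\Delta t=1/N$ and $t_n=n\Delta t$. We consider one-step schemes
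$$y_{n+1}=M_ny_n+\Delta t\,F_n(y_n),\qquad M_n=\mathcal R(\Delta tA(t_n)),\quad n=0,\dots,N-1.\tag{1.2}$$
The stability function $\mathcal R(z)=1-z+O(z^2)$ is rational with real coefficients. The Lipschitz maps $F_n$ contain the source and any non-stiff terms, linear or not. We say that $\tilde y$ *meets tolerance* $\varepsilon\in(0,1)$ if
$$\max_n\|\tilde y_n-y_n\|\le\varepsilon\Big(\|y_0\|+\Delta t\sum_n\|F_n(0)\|\Big).$$

An *operation* is a product or a solve with a matrix $\eta I+A(t)$, $\eta\in\mathbb C$, or an evaluation of one $F_n$. A *round* is a set of mutually independent operations. Linear combinations of vectors, such as FFTs in time, are not counted. Time-stepping takes order $N$ rounds.

Diagonalization in time goes back to Maday and Rønquist [16], and its iterative circulant form to [17, 7]; see the survey [8]. For constant $A$, Wu, Zhou and Zhou [23] proved that the block $\alpha$-circulant iteration contracts by $\alpha/(1-\alpha)$ for every stable one-step method. The number of rounds is then independent of $N$, even for waves. A recent GMRES theory for block Toeplitz systems is given in [14].

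When $A$ varies, the Toeplitz structure is lost. For self-adjoint parabolic problems a robust preconditioner still exists [20]. For waves one averages or freezes $A$ over a time window [6]. Čaklović's estimate of the resulting convergence factor is $(C\kappa\tau+\alpha)/(1-\alpha)$, where $\tau$ is the window length and $\kappa$ is the size of the error made by freezing; see [12, eq. (23)]. For the examples above with mesh size $h\sim\Delta t$, we have $\kappa\sim N\tau$. This estimate therefore requires about $\sqrt N$ successive windows.

Other approaches use more than shifted solves. Parallel scans have logarithmic depth but form $m\times m$ propagators [1, 15]. Semi-Lagrangian coarse grids [24] and Fourier integral operators [4] require characteristics or rays.

The question addressed here is: *how many rounds does a stable problem with time-dependent coefficients need?* On a window with fixed starting value we use the preconditioned iteration
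$$\boldsymbol y^{k+1}=\boldsymbol y^k+\mathcal B\,\boldsymbol r(\boldsymbol y^k),\qquad \boldsymbol r(\boldsymbol y)_{n+1}=M_ny_n+\Delta tF_n(y_n)-y_{n+1},\tag{1.3}$$
where $\mathcal B$ is assembled from $\alpha$-circulant solves with frozen coefficients.

Our main result (Theorem 3.1) concerns periodic wave equations with smooth coefficients and bounded CFL number, and the integrators described in Assumption 2. For every $\delta>0$, the iteration (1.3) halves the residual at each step on windows of at least $N^{1-\delta}$ time levels, and
$$\text{rounds}=O\big(N^{\delta}\log(N/\varepsilon)\big),\qquad \text{operations}=O\big(N\log^2N\,\log(N/\varepsilon)\big).\tag{1.4}$$
To our knowledge, no bound below $\sqrt N$ rounds was known for this problem with solvers of this kind. The estimate holds in the energy norm for all data, including waves at the grid scale.

For general stable problems with $\|A\|,\|A'\|\le N$, the same iteration needs $\sqrt N$ rounds up to logarithms (Corollary 2.3). This cannot be improved, even when $A(t)$ is affine in $t$. Every deterministic black-box algorithm whose solves have backward error $\epsilon_0$ needs, in large dimension,
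$$\text{rounds}\ \ge\ \frac{c\sqrt{N/\log N}}{\log(1/\epsilon_0)}\tag{1.5}$$
(Theorem 4.1). Thus the principle of [23], that stability implies robust convergence, fails for time-dependent coefficients. The wave equation escapes (1.5) because, after a change of basis, its frozen generators nearly commute.

Several ingredients are borrowed. We use Suzuki's compositions [21] and the tree of the parallel scan [1]. Lemma 3.3 is a variant of known commutator bounds for product formulas [11, 3, 18]. The lower bound uses Nemirovski's resisting oracle [19]. Its example combines the Jackiw–Rebbi zero mode [13] with Wannier–Stark localization [22]. Limits on parallel fast-forwarding in quantum circuit models appear in [2].

Section 2 defines $\mathcal B$ and treats general stable problems. Section 3 proves (1.4), and Section 4 proves (1.5). Section 5 discusses what is left open.

Throughout, $N$ is a sufficiently large power of two. The constants $C,c>0$ do not depend on $N$, $m$, $h$ or the data. We write $a\lesssim b$ for $a\le C(\log N)^{c}\,b$.

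## 2. Convergence of iteration (1.3) for stable problems

We fix a Hilbert norm $\|\cdot\|$ on $\mathbb C^m$. For sequences we put $\|\boldsymbol x\|_1=\sum_n\|x_n\|$ and $\|\boldsymbol x\|_\infty=\max_n\|x_n\|$.

**Assumption 1.** There are constants $C_s,L_F$ such that $\|M_{n-1}\cdots M_j\|\le C_s$ for $0\le j\le n\le N$, and every $F_n$ is Lipschitz with constant $L_F$.

The basic tool is the constant-coefficient result of [23], in the following form.

**Lemma 2.1.** *Let $V=\rho(\Delta tA(t))$, where $\rho$ is a fixed rational function with no pole on the spectrum of $\Delta tA(t)$. Suppose that $V$ is a contraction in some norm. Then a matrix within $1/N$ of $V^n$ in that norm can be applied to a vector in $O(\log N)$ rounds of at most $n$ operations each.*

*Proof.* Given $x$, start from $x_n^0=0$ and iterate with $\alpha=1/3$:
$$x_{j+1}^{i+1}=Vx_j^{i+1}\quad(0\le j<n),\qquad x_0^{i+1}=x+\alpha(x_n^{i+1}-x_n^i).$$
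The error $e^i=x_n^i-V^nx$ satisfies $e^{i+1}=\alpha V^n(e^{i+1}-e^i)$. It therefore contracts by $\alpha/(1-\alpha)=1/2$, and $\log_2N$ iterations suffice.

Each iteration is a block $\alpha$-circulant system. A scaled FFT reduces it to $n$ independent systems with matrices $I-\lambda V$, where $|\lambda|=\alpha^{1/n}<1$. The rational function $(1-\lambda\rho)^{-1}$ has bounded degree and no pole on the spectrum. Factoring its numerator and denominator, we apply it in a bounded number of operations. ∎

We now define $\mathcal B$. Take a window of $\ell$ steps, with $\ell$ a power of two, and put $\tau=\ell\Delta t$. Number its time levels $0,\dots,\ell$. A *block* is the window itself or an interval obtained from it by repeated bisection. A block $\omega$ has $|\omega|$ steps and length $\tau_\omega=|\omega|\Delta t$. Its left and right halves are $\omega'$ and $\omega''$.

Let $M_\omega$ be the ordered product of the step matrices in $\omega$. Suppose we have approximations $G_\omega\approx M_\omega$, with $G_\omega=M_\omega$ when $|\omega|=1$. Then $\boldsymbol x=\mathcal B\boldsymbol r$ is computed in two sweeps.

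1. *Upward.* Put $c_{[n,n+1]}=r_{n+1}$ and $c_\omega=G_{\omega''}c_{\omega'}+c_{\omega''}$.
2. *Downward.* Put $x_0=0$ and $x_\ell=c_{[0,\ell]}$. For a block $\omega$ with left end $a$ and midpoint $b$, put $x_b=G_{\omega'}x_a+c_{\omega'}$.

In each sweep, blocks of equal length are treated in parallel.

**Theorem 2.2.** *Let Assumption 1 hold and let $p\ge1$. Suppose that for every block with $\tau_\omega\le N^{-1/(p+1)}$,*
$$\|G_\omega\|\le C,\qquad \|G_\omega-M_\omega\|\lesssim\tau_\omega+N\tau_\omega^{p+1},\tag{2.1}$$
*and that $G_\omega$ can be applied in $O(\log N)$ rounds of at most $|\omega|$ operations each. Then there is a window length with $N/\ell\lesssim N^{1/(p+1)}$ for which (1.3) satisfies*
$$\|\boldsymbol r(\boldsymbol y^{k+1})\|_1\le\tfrac12\|\boldsymbol r(\boldsymbol y^{k})\|_1\qquad\forall\,k\ge0.\tag{2.2}$$
*Tolerance $\varepsilon$ is met on $[0,1]$ in $\lesssim N^{1/(p+1)}\log(N/\varepsilon)$ rounds, with $O(N\log^2N\log(N/\varepsilon))$ operations.*

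*Proof.* Let $\tau\le N^{-1/(p+1)}$ and put
$$\mathcal E=\sum_{|\omega|\ge2}\|G_\omega-G_{\omega''}G_{\omega'}\|.$$
Since $M_\omega=M_{\omega''}M_{\omega'}$, each term is $\lesssim\tau_\omega+N\tau_\omega^{p+1}$. There are $\tau/\tau_\omega$ blocks of each length, so $\mathcal E\lesssim\tau+N\tau^{p+1}$.

Let $\boldsymbol x=\mathcal B\boldsymbol r$. For $\omega=[a,e]$ define the defect $d_\omega=x_e-G_\omega x_a-c_\omega$. It vanishes for the whole window and for every left half. For a right half, the two sweeps give
$$d_{\omega''}=x_e-G_{\omega''}G_{\omega'}x_a-c_\omega=d_\omega+(G_\omega-G_{\omega''}G_{\omega'})x_a.$$
Write $(\mathcal K\boldsymbol x)_{n+1}=x_{n+1}-M_nx_n$. The defects of the single steps are the entries of $\mathcal K\boldsymbol x-\boldsymbol r$. Summing down the tree yields
$$\|\mathcal K\boldsymbol x-\boldsymbol r\|_1\le\mathcal E\|\boldsymbol x\|_\infty.$$
By stability,
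$$\|\boldsymbol x\|_\infty\le C_s\|\mathcal K\boldsymbol x\|_1\le C_s\big(\|\boldsymbol r\|_1+\mathcal E\|\boldsymbol x\|_\infty\big).$$

Now take $\boldsymbol r=\boldsymbol r(\boldsymbol y^k)$. The new residual is $\boldsymbol r-\mathcal K\boldsymbol x$ plus the terms $\Delta t\,(F_n(y_n^k+x_n)-F_n(y_n^k))$. Put $\beta=C_s(\mathcal E+L_F\tau)$. If $\beta<1$, then
$$\|\boldsymbol r(\boldsymbol y^{k+1})\|_1\le(\mathcal E+L_F\tau)\|\boldsymbol x\|_\infty\le\frac{\beta}{1-\beta}\|\boldsymbol r(\boldsymbol y^k)\|_1.$$
Since $\beta\lesssim\tau+N\tau^{p+1}$, we can achieve $\beta\le1/3$ with $1/\tau\lesssim N^{1/(p+1)}$. This proves (2.2).

Solve the windows in order, each from the last computed value $\tilde y_a$ and with zero initial guess. Put $\mu=\|y_0\|+\Delta t\sum_n\|F_n(0)\|$. The initial residual is at most $C(\|\tilde y_a\|+\mu)$. For any fixed $c_1>0$, we reduce it below $c_1\varepsilon(\|\tilde y_a\|+\mu)/N$ in $O(\log(N/\varepsilon))$ iterations. The residuals of all windows then add up to at most $c_1\varepsilon(\max_n\|\tilde y_n\|+\mu)$.

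By Assumption 1 and the discrete Gronwall inequality, the error is at most $C$ times this sum, and $\max_n\|y_n\|\le C\mu$. So the tolerance is met when $c_1$ is small. Finally, one iteration takes $O(\log^2N)$ rounds of at most $\ell$ operations each, which gives the stated counts. ∎

**Corollary 2.3.** *Let $\mathcal R$ be A-stable, that is, $|\mathcal R(z)|\le1$ for $\operatorname{Re}z\ge0$. Let the $F_n$ be uniformly Lipschitz, and suppose that*
$$\operatorname{Re}\langle A(t)x,x\rangle\ge0\quad\forall\,x,\qquad\|A(t)\|\le N,\qquad\|A'(t)\|\le N.\tag{2.3}$$
*Then tolerance $\varepsilon$ is met in $\lesssim\sqrt N\log(N/\varepsilon)$ rounds.*

*Proof.* Von Neumann's theorem [10, §IV.11] states that $\|\mathcal R(X)\|\le1$ for accretive $X$. Hence $\|M_n\|\le1$. The poles of $\mathcal R$ lie in $\operatorname{Re}z<0$, so partial fractions and the resolvent identity give
$$\|M_j-M_n\|\le C\Delta t\|A(t_j)-A(t_n)\|\le C|t_j-t_n|.$$
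If $\omega$ starts at $t_n$, then $\|M_n^{|\omega|}-M_\omega\|\le C|\omega|\tau_\omega=CN\tau_\omega^2$. For $|\omega|\ge2$, let $G_\omega$ be the approximation of $M_n^{|\omega|}$ from Lemma 2.1. Theorem 2.2 applies with $p=1$. ∎

## 3. Convergence of iteration (1.3) for wave equations

Consider grid functions on $(h\mathbb Z/\mathbb Z)^d$, where $1/h\ge2$ is an integer. Let $T_i$ be the shift by $h$ in direction $i$, and put $\nabla_i=(T_i-I)/h$. For $s\in\mathbb Z$, the discrete Sobolev space $H^s$ has norm
$$\|u\|_s=\Big\|\Big(I+\sum_i\nabla_i^*\nabla_i\Big)^{s/2}u\Big\|_{\ell^2}.$$
We study (1.2) with
$$y=\begin{bmatrix}u\\v\end{bmatrix},\qquad A(t)=\begin{bmatrix}0&-I\\L(t)&0\end{bmatrix},\qquad L(t)=I+\sum_{i,j}\nabla_i^*\,a_{ij}(t,\cdot)\,\nabla_j,\tag{3.1}$$
in the energy norm $\|y\|^2=\|u\|_1^2+\|v\|_0^2$. A solve with $\eta I+A(t)$ is one elliptic solve with $\eta^2I+L(t)$.

**Assumption 2.** The matrix $(a_{ij})$ is real, symmetric, positive definite and $C^\infty$ on $[0,1]\times(\mathbb R/\mathbb Z)^d$. The $F_n$ are uniformly Lipschitz in the energy norm. For a fixed $Y>0$, the CFL condition $\Delta t^2\|L(t)\|\le Y^2$ holds. The function $\mathcal R$ has no zeros or poles on $\mathrm i[-Y,Y]$, and one of the following holds:

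- *conservative case:* $|\mathcal R(\mathrm i\xi)|=1$ for $|\xi|\le Y$;
- *dissipative case:* $|\mathcal R(\mathrm i\xi)|<1$ for $0<|\xi|\le Y$.

The implicit midpoint rule, all Gauss methods, backward Euler, two-stage Radau IIA and the third-order SDIRK method tested in [23] qualify for every $Y$. The classical fourth-order Runge–Kutta method qualifies for $Y<2\sqrt2$. The CFL condition implies $1/h\le CN$.

Any $O(\Delta t)$ change of the step matrix can be moved into $F_n$. This covers dropping the term $I$ from $L$, and evaluating $A$ at $t_n+\Delta t/2$ instead of $t_n$.

**Theorem 3.1.** *Under Assumption 2, for every even $p\ge2$ the matrices $G_\omega$ defined in (3.2) satisfy the hypotheses of Theorem 2.2. Consequently, for every $\delta>0$ the scheme (1.2), (3.1) can be solved to tolerance $\varepsilon$ in $O(N^\delta\log(N/\varepsilon))$ rounds, with $O(N\log^2N\log(N/\varepsilon))$ operations. The constants depend on $\delta$, but not on $h$ or the data.*

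To define $G_\omega$ we need Suzuki's nodes $0=\sigma_0,\sigma_1,\dots,\sigma_J=1$ of order $p$. For $p=2$ we take $J=1$. To pass from order $p$ to order $p+2$, use the order-$p$ nodes on five consecutive signed substeps of relative lengths
$$\gamma,\ \gamma,\ 1-4\gamma,\ \gamma,\ \gamma,\qquad\gamma=\frac1{4-4^{1/(p+1)}}.$$
Thus $J=5^{p/2-1}$. All nodes lie in $[0,1]$, because $1/3<\gamma<1/2$. A symmetric second-order method, composed over the successive substeps from $\sigma_{j-1}$ to $\sigma_j$, has classical order $p$; see [21] and [9, §II.4].

Separate the phase and the damping of the integrator by setting
$$V(t)=\mathcal R(\Delta tA(t))\,\mathcal R(-\Delta tA(t))^{-1},\qquad D(t)=\mathcal R(\Delta tA(t))\,\mathcal R(-\Delta tA(t)).$$
Let $\omega$ start at $t_n$ and have $|\omega|\ge2$. Let $n_j$ be an integer nearest to $\sigma_j|\omega|/2$, and put $s_j=t_n+\tau_\omega(\sigma_{j-1}+\sigma_j)/2$. We define
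$$G_\omega=V(s_J)^{n_J-n_{J-1}}\cdots V(s_1)^{n_1-n_0}\,D(t_n)^{|\omega|/2},\tag{3.2}$$
with each power computed by Lemma 2.1. Some exponents are negative. This is harmless because $V$ carries no damping.

The proof of Theorem 3.1 rests on two lemmas. The first contains everything we need from the differential equation.

**Lemma 3.2.** *Under Assumption 2, Assumption 1 holds. Moreover, there are invertible maps $S(t)$ from the energy space to $\ell^2\times\ell^2$, and commuting Hermitian matrices $\Theta(t)$ and $\Gamma(t)\ge0$, all smooth in $t$, such that*
$$S(t)\,\mathcal R(\pm\Delta tA(t))\,S(t)^{-1}=\exp\big(-\Delta t(\Gamma(t)\pm\mathrm i\Theta(t))\big)\tag{3.3}$$
*and the following bounds hold.*

*(a) $\|S(t)\|+\|S(t)^{-1}\|\le C$ and $\|S(t)S(s)^{-1}-I\|\lesssim|t-s|$.*

*(b) $\|\Gamma\|\le CN$ and $\|\Gamma'(I+\Gamma)^{-1}\|\lesssim1$.*

*(c) For fixed $j\ge1$ and $k_1,\dots,k_j\ge0$, uniformly in the times $s_1,\dots,s_j$,*
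$$\big\|[\Theta^{(k_1)}(s_1),[\Theta^{(k_2)}(s_2),\dots,\Theta^{(k_j)}(s_j)]\cdots]\big\|\lesssim N.$$

In (c), the case $j=1$ means $\|\Theta^{(k)}\|\lesssim N$. The point is that a commutator of $j$ factors has size $N$ rather than $N^j$.

*Proof.* We set up an elementary substitute for pseudodifferential calculus on the grid.

*Step 1: words and their orders.* Consider the following *letters*:

- multiplication by a function that is bounded with all its derivatives, uniformly in $h$, and the shifts $T_i^{\pm1}$, all of order $0$;
- the differences $\nabla_i$, of order $1$, and the scalar $h$, of order $-1$;
- the resolvents $\lambda^{\beta/2}(\lambda+L(t))^{-1}$, with $\lambda>0$ and $\beta\in\{0,1,2\}$, of order $\beta-2$;
- the resolvents $(\zeta-\Delta t^2L(t))^{-1}$, with $\zeta$ on a fixed contour around $[0,Y^2]$, of order $0$.

A *word* is a product of letters, possibly taken at different times. Its order is the sum of their orders. Let $\mathcal W^n$ consist of the integrals of words of bounded length and order at most $n$, against complex measures of total mass $\lesssim1$.

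Since $\nabla_i^*=-T_i^{-1}\nabla_i$ and $\Delta t\le Ch$, we have $L\in\mathcal W^2$ and $\Delta t^2L\in\mathcal W^0$. No resolvent letters are needed for these two. We claim that
$$\mathcal W^n\mathcal W^{n'}\subset\mathcal W^{n+n'},\qquad[\mathcal W^n,\mathcal W^{n'}]\subset\mathcal W^{n+n'-1}.\tag{3.4}$$
The first inclusion is clear. By the Leibniz rule, it suffices to check the second on pairs of letters. Among letters that are not resolvents, the only nonzero commutators are
$$[\nabla_i,b]=(\nabla_ib)\,T_i,\qquad[T_i^{\pm1},b]=h\cdot\frac{T_i^{\pm1}b-b}{h}\,T_i^{\pm1},$$
and they have the claimed orders. For a resolvent letter $\mathsf R$ of the first or second kind we have, respectively,
$$[\mathsf R,X]=-\mathsf R\,[L,X]\,(\lambda+L)^{-1},\qquad[\mathsf R,X]=\mathsf R\,[\Delta t^2L,X]\,\mathsf R.$$
These identities prove the claim when $X$ is not a resolvent. That case determines the order of $[L,X]$ when $X$ is a resolvent, and the same identities then prove the remaining case.

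The same formulas hold with $\partial_t$ in place of $[\,\cdot\,,X]$. Hence differentiating a word in time does not raise its order.

*Step 2: boundedness.* We show that for each fixed $s$, elements of $\mathcal W^n$ map $H^{s+n}$ to $H^s$ with norm $\lesssim1$. It suffices to bound each letter uniformly. For letters that are not resolvents this follows from the discrete product rule, duality, and the inverse inequality $h\|u\|_{s+1}\le C\|u\|_s$. For the resolvents it follows from the spectral theorem, once we know that
$$c\|u\|_s\le\|L(t)^{s/2}u\|_0\le C\|u\|_s,\qquad s\in\mathbb Z.\tag{3.5}$$

Ellipticity gives (3.5) for $s=1$, and also $\|u\|_1\le C\|Lu\|_{-1}$. Let $s\ge0$, and let $\nabla^\nu$ be a product of at most $s+1$ differences. Then $[L,\nabla^\nu]$ is a sum of words without resolvents, of order at most $s+2$. Therefore
$$\|\nabla^\nu u\|_1\le C\|L\nabla^\nu u\|_{-1}\le C\big(\|Lu\|_s+\|u\|_{s+1}\big).$$
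Induction on $s$ gives $\|u\|_{s+2}\le C\|Lu\|_s$. The reverse inequality holds because $L$ has order $2$. This yields (3.5) for $s\ge0$ in steps of two, and duality yields it for $s<0$.

*Step 3: functions of $L$.* If $\phi$ is holomorphic near $[0,Y^2]$, Cauchy's formula gives $\phi(\Delta t^2L)\in\mathcal W^0$. We also have
$$\Lambda:=L^{1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}L(\lambda+L)^{-1}\,d\lambda\in\mathcal W^1.$$
Indeed, on the intervals $(0,1)$, $(1,h^{-2})$ and $(h^{-2},\infty)$, write the integrand as
$$\lambda^{-1/2}\cdot L(\lambda+L)^{-1},\qquad\lambda^{-1}\cdot L\,\lambda^{1/2}(\lambda+L)^{-1},\qquad h^{-1}\lambda^{-3/2}\cdot hL\,\lambda(\lambda+L)^{-1}.$$
The operator factors have order at most $1$. The scalar factors have integrals $2$, $2\log(1/h)$ and $2$. These measures do not depend on $t$, so time derivatives of $\Lambda$ and $\phi(\Delta t^2L)$ stay in the same classes.

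*Step 4: conclusion.* Put
$$S=\frac1{\sqrt2}\begin{bmatrix}\Lambda&\mathrm iI\\\Lambda&-\mathrm iI\end{bmatrix},\qquad\text{so that}\quad SAS^{-1}=\operatorname{diag}(\mathrm i\Lambda,-\mathrm i\Lambda).$$
Since $\mathcal R$ has real coefficients and no zeros or poles on $\mathrm i[-Y,Y]$, we can write
$$\mathcal R(\mathrm i\xi)=\exp\big(-\xi^{2q}\psi(\xi^2)-\mathrm i\xi\,\phi(\xi^2)\big).$$
Here $q\ge1$, and $\phi,\psi$ are holomorphic near $[0,Y^2]$ and real on it. In the conservative case $\psi\equiv0$. In the dissipative case we choose $q$ so that $\psi>0$ on $[0,Y^2]$. Then (3.3) holds with $\Theta=\operatorname{diag}(\Theta_+,-\Theta_+)$ and $\Gamma=\operatorname{diag}(\Gamma_+,\Gamma_+)$, where
$$\Theta_+=\Lambda\,\phi(\Delta t^2L),\qquad\Gamma_+=\Delta t^{2q-1}L^q\,\psi(\Delta t^2L).$$

We have $\|S(t)y\|^2=\langle L(t)u,u\rangle+\|v\|_0^2$. These norms are uniformly equivalent to the energy norm, and change by a factor at most $1+C|t-s|$ between times $s$ and $t$. By (3.3), $M_n$ is a contraction in the norm $\|S(t_n)\cdot\|$. This gives Assumption 1. Also, since $\Lambda'\in\mathcal W^1$,
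$$\|S(t)S(s)^{-1}-I\|=\|(\Lambda(t)-\Lambda(s))\Lambda(s)^{-1}\|\lesssim|t-s|.$$
This proves (a).

The bound $\|\Gamma\|\le CN$ is immediate, and (b) is trivial if $\psi\equiv0$. Otherwise $\Delta t^{1-2q}\Gamma_+'\in\mathcal W^{2q}$, while $\Delta t^{2q-1}\Gamma_+^{-1}$ maps $H^0$ boundedly to $H^{2q}$ by (3.5). Hence $\|\Gamma'\Gamma^{-1}\|\lesssim1$, which implies (b).

Finally, $\Theta_+$ and its derivatives lie in $\mathcal W^1$. By (3.4), so do all their nested commutators. Their norms on $\ell^2$ are therefore $\lesssim1/h\le CN$. This proves (c). ∎

**Lemma 3.3.** *Let $\Theta(t)$, $0\le t\le\tau\le1$, be Hermitian and satisfy (c). Let $U'=-\mathrm i\Theta U$ with $U(0)=I$. Put $W=e^{X_J}\cdots e^{X_1}$, where*
$$X_j(\tau)=-\mathrm i\tau(\sigma_j-\sigma_{j-1})\,\Theta\big(\tau(\sigma_{j-1}+\sigma_j)/2\big).$$
*Then $\|W(\tau)-U(\tau)\|\lesssim N\tau^{p+1}$.*

*Proof.* Regard $\tau$ as a variable and write $\operatorname{Ad}_XZ=e^XZe^{-X}$. Then
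$$W'W^{-1}=\sum_j\operatorname{Ad}_{X_J}\cdots\operatorname{Ad}_{X_{j+1}}\int_0^1\operatorname{Ad}_{sX_j}X_j'\,ds.\tag{3.6}$$
Call a matrix function *admissible* if it equals $\sum_{l<p}\tau^lZ_l$ plus a remainder of norm $\lesssim N\tau^p$. Here each $Z_l$ must be a linear combination of commutators as in (c), taken at time $0$, with boundedly many terms and bounded coefficients. By Taylor's theorem, $\Theta$ and $X_j'$ are admissible.

For $0\le s\le1$, the map $\operatorname{Ad}_{sX_j}$ preserves admissibility. It is an isometry, so it preserves the bound on the remainder. Moreover,
$$\Big\|\operatorname{Ad}_{sX_j}Z_l-\sum_{i<p}\frac{s^i}{i!}\operatorname{ad}_{X_j}^iZ_l\Big\|\le\frac1{p!}\big\|\operatorname{ad}_{X_j}^pZ_l\big\|\lesssim N\tau^p.$$
Each $\operatorname{ad}_{X_j}^iZ_l$ is admissible by Taylor's theorem, because its derivatives in $\tau$ are again combinations of commutators as in (c).

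It follows from (3.6) that $W'W^{-1}+\mathrm i\Theta$ is admissible. Now $W$ is the order-$p$ composition of the exponential midpoint rule, which is symmetric and of second order. So for each fixed $\Theta$ we have $W-U=O(\tau^{p+1})$ as $\tau\to0$. Both sides are smooth, and hence $W'W^{-1}+\mathrm i\Theta=O(\tau^p)$. The polynomial part of this admissible function must therefore vanish, which leaves
$$\|W'W^{-1}+\mathrm i\Theta\|\lesssim N\tau^p.$$
Integrating $(U^{-1}W)'=U^{-1}(W'W^{-1}+\mathrm i\Theta)W$ completes the proof. ∎

*Proof of Theorem 3.1.* By (3.3),
$$SVS^{-1}=e^{-2\mathrm i\Delta t\Theta},\qquad SDS^{-1}=e^{-2\Delta t\Gamma}.$$
So $V(t)^{\pm1}$ and $D(t)$ are contractions in the norm $\|S(t)\cdot\|$, and Lemma 2.1 applies. This gives the required cost and the bound $\|G_\omega\|\le C$. The inexact powers change $G_\omega$ by $O(1/N)\le O(\tau_\omega)$, so we may assume they are exact.

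It remains to prove the second bound in (2.1). Shift time so that the block starts at $0$, and write $\tau=\tau_\omega$, $S_0=S(0)$ and $\Gamma_0=\Gamma(0)$. We write $X\simeq X'$ if $\|X-X'\|\lesssim\tau$. Since $\tau\le N^{-1/(p+1)}$, any quantity that is $\lesssim\tau$ is at most $1$ for large $N$.

*Step 1: removing the changes of basis.* Insert (3.3) into $M_\omega$ and $G_\omega$. Each becomes a product of contractions, separated by factors $S(t)S(s)^{-1}$. By (a), the distances of these factors from $I$ add up to $\lesssim\tau$. Hence
$$S_0M_\omega S_0^{-1}\simeq E_{|\omega|-1}\cdots E_0,\qquad S_0G_\omega S_0^{-1}\simeq\widetilde We^{-\tau\Gamma_0}.$$
Here $E_j=e^{-\Delta t(\Gamma+\mathrm i\Theta)(t_j)}$, and $\widetilde W$ is the ordered product of the factors $e^{-2\mathrm i\Delta t(n_j-n_{j-1})\Theta(s_j)}$.

*Step 2: passing to continuous time.* Let $X'=-(\Gamma+\mathrm i\Theta)X$ with $X(0)=I$. All propagators of this equation are contractions, and $\|\Gamma'\|+\|\Theta'\|\lesssim N$ by (b) and (c). By Duhamel's formula, $E_j$ differs from the exact one-step propagator by $\lesssim N\Delta t^2=\Delta t$. Thus
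$$E_{|\omega|-1}\cdots E_0\simeq X(\tau).$$

*Step 3: freezing the damping.* Write $X=UZ$ with $U$ as in Lemma 3.3. Then $Z'=-\widetilde\Gamma Z$, where $\widetilde\Gamma=U^*\Gamma U\ge0$. Since $\Theta(t)$ and $\Gamma(t)$ commute, $\widetilde\Gamma'=U^*\Gamma'U$. So (b) gives $\|\widetilde\Gamma'(I+\widetilde\Gamma)^{-1}\|\lesssim1$.

The matrix $P=(I+\widetilde\Gamma)(I+\Gamma_0)^{-1}$ satisfies $P'=\widetilde\Gamma'(I+\widetilde\Gamma)^{-1}P$ and $P(0)=I$. Gronwall's inequality yields
$$\|(\widetilde\Gamma(s)-\Gamma_0)(I+\Gamma_0)^{-1}\|=\|P(s)-I\|\lesssim s.$$
The propagators of the equation for $Z$ are contractions. Duhamel's formula therefore gives
$$\|Z(\tau)-e^{-\tau\Gamma_0}\|\lesssim\int_0^\tau s\,\|(I+\Gamma_0)e^{-s\Gamma_0}\|\,ds\le2\tau.$$
Hence $X(\tau)\simeq U(\tau)e^{-\tau\Gamma_0}$.

*Step 4: rounding the exponents.* Write $2\Delta t\,n_j=\tau\sigma_j+e_j$, where $|e_j|\le\Delta t$ and $e_0=e_J=0$. Then $\widetilde W$ is obtained from $W(\tau)$ by inserting $e^{\mathrm ie_j\Theta(s_{j+1})}e^{-\mathrm ie_j\Theta(s_j)}$ between consecutive factors. Each inserted unitary matrix differs from $I$ by at most
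$$\Delta t\,\|\Theta(s_{j+1})-\Theta(s_j)\|\lesssim\Delta t\cdot N\tau=\tau.$$
Thus $\widetilde W\simeq W(\tau)$.

Combining the four steps with Lemma 3.3 gives $\|G_\omega-M_\omega\|\lesssim\tau+N\tau^{p+1}$. The final assertion follows from Theorem 2.2, with $p$ chosen so that $1/(p+1)<\delta$. ∎

**Remark 3.1.** Up to logarithms, $p=2,4,6$ give $N^{1/3}$, $N^{1/5}$, $N^{1/7}$ rounds, using $J=1,5,25$ frozen powers of $V$ per block. For a conservative method, $D=I$ and $V=\mathcal R(\Delta tA)^2$.

**Remark 3.2.** For conservative methods the theorem also holds for periodic transport in the $\ell^2$ norm. Take
$$A=\tfrac12\sum_i(b_iD_i+D_ib_i),\qquad D_i=\frac{T_i-T_i^{-1}}{2h},$$
with $b$ real and smooth, $\Delta t\le Ch$ and $\|\Delta tA\|\le Y$. Put $K=-\mathrm iA$, which is Hermitian and of order $1$. Lemma 3.2 holds with $S=I$, $\Gamma=0$ and $\Theta=K\phi(\Delta t^2K^2)$. In its proof, use the order-zero resolvent letters $\mathsf R=(\zeta-\Delta tK)^{-1}$, with $\zeta$ on a contour around $[-Y,Y]$. They are bounded on every $H^s$ by duality and induction, since $\nabla_i\mathsf R=\mathsf R\nabla_i+\mathsf R[\nabla_i,\Delta tK]\mathsf R$.

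## 4. A lower bound for general stable problems

We now show that Corollary 2.3 is optimal up to logarithms. Let $F_n=0$ and $A(t)=A_0+tA_1$, and use the Euclidean norm. We give the algorithm more freedom than was used above.

**Assumption 3.** The algorithm is deterministic. It knows $N$, $m$, $\mathcal R$ and $y_0\ne0$, and learns about $A_0,A_1$ only through queries. A query specifies any $f\in\mathbb C^m$ and the complex coefficients of a nonzero matrix $Q=\eta I+aA_0+a'A_1$. It asks either for $Qf$ or for a solution of $Qx=f$. In the second case, an *admissible answer* is any $x$ with
$$\|Qx-f\|\le\epsilon_0\|Q\|\,\|x\|.\tag{4.1}$$
The queries of a round are chosen before any of them is answered. Arbitrary computations are allowed between rounds.

Condition (4.1) says that the solve has normwise backward error at most $\epsilon_0$. The model allows arbitrary shifts and averaged coefficients. It includes the $\alpha$-circulant iterations, parareal and multigrid-in-time with Runge–Kutta coarse propagators, rational approximations of the exponential, and their Krylov accelerations.

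**Theorem 4.1.** *Let $\mathcal R$ be A-stable. There are constants $c,C>0$ such that for all large $N$, all $\epsilon_0\in(0,1/2]$ and all $n_{\rm op}\ge1$, the following holds in some dimension $m\le Cn_{\rm op}\sqrt{N\log N}$. Suppose that an algorithm satisfying Assumption 3 makes at most $n_{\rm op}$ queries in at most*
$$\frac{c\sqrt{N/\log N}}{\log(1/\epsilon_0)}$$
*rounds. Then there are skew-Hermitian $A_0,A_1$ satisfying (2.3), and admissible answers, for which its output $\tilde y$ obeys $\|\tilde y-y_N\|\ge\frac12\|y_0\|$.*

*Proof.* We construct a wave packet that crosses a lattice, although no single solve needs to move information far along that lattice.

*Step 1: the matrices.* Put $\kappa=\log_2N$, $w^2=2\kappa+1$ and $v=\lfloor w\sqrt{c_0N}\rfloor$. The constant $c_0\le1/4$ will be fixed in Step 2. Define
$$b(\theta)=\int_0^\theta\Big(1-4^\kappa\binom{2\kappa}{\kappa}^{-1}\sin^{2\kappa}\frac\xi2\Big)\,d\xi.$$
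The integrand has mean zero, so $b$ is an odd trigonometric polynomial of degree $\kappa$. On $[0,\pi]$ it is a difference of two numbers in $[0,\pi]$, so $|b|\le\pi$. Since $\binom{2\kappa}{\kappa}\ge4^\kappa/(2\kappa+1)$, we also have
$$|b(\theta)-\theta|\le4^{-\kappa}|\theta|^{2\kappa+1}=N^{-2}|\theta|^{2\kappa+1}\qquad\forall\,\theta\in\mathbb R.\tag{4.2}$$

Let $\partial$ be the difference operator with symbol $\mathrm ib$, restricted to the sites $j=-v,\dots,2v$. It is real and skew-symmetric, with bandwidth $\kappa$ and norm at most $\pi$. With $X=\operatorname{diag}(j)$, put
$$\widehat A(t)=vB+\frac v{w^2}(X-vtI)\otimes J_2,\qquad B=\partial\otimes\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
This matrix is skew-symmetric and affine in $t$, of dimension $m_0=2(3v+1)$. We have $\|\widehat A'\|\le c_0N$ and $\|\widehat A\|\le2\pi v+2c_0N\le N$.

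*Step 2: the solution crosses the lattice.* Let $g(x)=e^{-x^2/(2w^2)}$ and
$$z(t)=\big(g(j-vt)\big)_j\otimes\begin{bmatrix}1\\0\end{bmatrix}.$$
Since $g'(x)=-xg(x)/w^2$, the residual of $z$ is
$$\varrho:=z'+\widehat Az=v\,(\partial g-g')\otimes\begin{bmatrix}1\\1\end{bmatrix},$$
where $g$ and $g'$ are sampled at the points $j-vt$.

We have $g(x)=\mathbb E\,e^{\mathrm ix\xi}$ for a centered Gaussian variable $\xi$ of variance $w^{-2}$. Its moments satisfy
$$\mathbb E\,\xi^{2\kappa+2}=(2\kappa+1)!!\,w^{-2\kappa-2}\le1,$$
and hence also $\mathbb E|\xi|^{2\kappa+1}\le1$. By (4.2), all entries of $\partial g-g'$ and $\partial g'-g''$ are at most $N^{-2}$ on the infinite lattice. The restriction to finitely many sites adds only $O(e^{-cN})$. Thus, for large $N$,
$$\|\varrho\|\le Cv^{3/2}N^{-2}\le1/N,\qquad\|\varrho'\|\le Cv^{5/2}N^{-2}\le1.$$

Comparing the Gaussian sums with integrals gives $\|z(t)\|\le C\|z(0)\|$ and $\|z''(t)\|\le Cc_0N\|z(0)\|$, with $C$ independent of $c_0$. Also $\|z(0)\|\ge1$. Differentiating the definition of $\varrho$ gives
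$$\widehat A^2z=\widehat A\varrho-\varrho'+z''+\widehat A'z,\qquad\text{so}\quad\|\widehat A^2z\|\le C(c_0N+1)\|z(0)\|.$$
Since $|\mathcal R(\zeta)-1+\zeta|\le C|\zeta|^2$ on $\mathrm i[-1,1]$, Taylor's theorem yields
$$\|z(t_{n+1})-\mathcal R(\Delta t\widehat A(t_n))z(t_n)\|\le C\Delta t^2(c_0N+1)\|z(0)\|.$$

Let $\hat y_0$ be $z(0)$ with its entries at sites $j>v/4$ set to zero. This changes it by $O(e^{-cN})$. The step matrices are contractions, so the discrete solution starting from $\hat y_0$ satisfies
$$\|\hat y_N-z(1)\|\le C(c_0+1/N)\|\hat y_0\|.$$
Fix $c_0$ so that the right side is at most $\|\hat y_0\|/4$. By symmetry, $\|z(1)\|=\|z(0)\|$. The part of $z(1)$ at sites $j\le v/2$ has norm $O(e^{-cN})$. Therefore
$$\|x-\hat y_N\|\ge\tfrac12\|\hat y_0\|\quad\text{for every }x\text{ supported in }j\le v/2.\tag{4.3}$$

*Step 3: every query has a local answer.* Put $\nu=\lceil\log_2(1/\epsilon_0)\rceil$ and $\Delta j=(3\nu+170)\kappa$. Suppose that $f$ is supported in $j\le j_0$, where $j_0\ge0$ and $j_0+\Delta j\le v/2$. We claim that each query for $\widehat A$ has an admissible answer supported in $j\le j_0+\Delta j$.

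For products this is clear. Now consider a solve. If $a=0$, then $Q$ does not couple different sites. We solve exactly with $Q+\eta'I$, where $|\eta'|\le\epsilon_0\|Q\|$ is chosen to make this matrix invertible.

If $a\ne0$, we rescale so that $Q=B+Q_0$. Here $Q_0$ is block diagonal, with normal blocks $\eta I+w^{-2}(j-\zeta)J_2$ for some $\eta,\zeta\in\mathbb C$. The eigenvalues of block $j$ are $\eta\pm\mathrm i(j-\zeta)/w^2$. Call $j$ *resonant* if one of them has modulus less than $14$.

The resonant sites form at most two runs, each of at most $28w^2+1\le85\kappa$ consecutive integers. Hence $(j_0,j_0+\Delta j]$ contains $\nu\kappa$ consecutive nonresonant sites. Let $j_1$ be the last of these. The block of $Q_0$ at $j_1$ is a principal submatrix of $Q$, so $\|Q\|\ge14$.

Choose $|\eta'|\le\epsilon_0$ so that the restriction of $Q+\eta'I$ to the sites $j\le j_1$ is invertible. Let $x$ solve this restricted system with right side $f$, and extend it by zero. Let $\chi_i$ be the norm of $x$ on the sites $(j_1-i\kappa,j_1]$.

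For $i\le\nu$ these sites are nonresonant and $f$ vanishes on them. So $(Q_0+\eta'I)x=-Bx$ there. Since $B$ has bandwidth $\kappa$ and $\|B\|\le2\pi$, we get
$$\chi_i\le\frac{2\pi}{13}\chi_{i+1}\le\tfrac12\chi_{i+1},\qquad\text{and hence}\quad\chi_1\le2^{-\nu}\|x\|\le\epsilon_0\|x\|.$$
The residual in the full system comes only from $\eta'$ and from the coupling across $j_1$. Therefore
$$\|Qx-f\|\le2\pi\chi_1+\epsilon_0\|x\|\le\epsilon_0\|Q\|\,\|x\|.$$
This proves the claim.

*Step 4: hiding the lattice.* Let $\mathcal H$ be the direct sum of $n_{\rm op}+2$ copies of $\mathbb C^{m_0}$, with $\widehat A(t)$ acting on each copy, and let $m=\dim\mathcal H$. We build a linear isometry $\Phi$ from a growing subspace of $\mathbb C^m$ into $\mathcal H$. By linearity we may rescale $\hat y_0$ so that $\|\hat y_0\|=\|y_0\|$. Initially, $\Phi y_0$ is $\hat y_0$ placed in the first copy.

In each round we do the following.

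1. Inspect the query vectors in turn. If $f$ is not in the domain of $\Phi$, map its normalized component orthogonal to the domain to a unit vector in a copy not used so far.
2. Answer each query for $\Phi f$, copy by copy. In the first copy use Step 3. In the others use exact products, and exact solves after a sufficiently small shift. Then (4.1) holds in each copy, and therefore in $\mathcal H$.
3. Extend $\Phi$ isometrically so that its range is the span of its old range and these answers. Return the preimages of the answers.

The range of $\Phi$ always lies in the copies already used, so the extensions in item 1 are isometric. At the end, treat the output $\tilde y$ as in item 1 and extend $\Phi$ to a unitary map. All answers are then admissible for
$$A(t)=\Phi^{-1}\big(\widehat A(t)\oplus\cdots\oplus\widehat A(t)\big)\Phi.$$

Suppose that the algorithm uses $r$ rounds with $r\,\Delta j\le v/4$. By induction on the rounds, the first-copy component of $\Phi\tilde y$ is supported in $j\le v/4+r\,\Delta j\le v/2$. The first-copy component of $\Phi y_N$ is $\hat y_N$. So (4.3) gives $\|\tilde y-y_N\|\ge\frac12\|y_0\|$. Finally,
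$$\frac{v}{4\,\Delta j}\ge\frac{c\sqrt{N/\log N}}{\log(1/\epsilon_0)},$$
which completes the proof. ∎

**Remark 4.1.** Corollary 2.3 was stated for exact solves, but its algorithm also works under (4.1) when $\epsilon_0$ is a sufficiently large negative power of $N$. Each solve is with $zI-\Delta tA(t)$, where $z$ is a pole of $\mathcal R$ or $|\mathcal R(z)|\ge3^{1/N}$. Such a $z$ has distance at least $c/N$ from the half-disc $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le1\}$, which contains the numerical range of $\Delta tA(t)$. So every solve has condition number $O(N)$.

The inner and outer iterations are contractions. Each of the $O(\log N)$ tree levels amplifies errors by a bounded factor. The additional relative error is therefore $N^{O(1)}\epsilon_0$. At this precision and for any fixed tolerance below $1/2$, the worst-case number of rounds for the class (2.3) is $\sqrt N$, up to logarithmic factors.

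## 5. Conclusion and discussion

With constant coefficients, stability alone gives a number of rounds independent of $N$ [23]. With time-dependent coefficients in the class (2.3), it gives $\sqrt N$ up to logarithms, and no deterministic black-box method in finite precision does better. Smooth periodic wave equations need only $N^\delta$ rounds, for every $\delta>0$, with a nearly linear number of shifted solves.

The difference lies in the commutators. For the wave equation, all nested commutators of the phase generators have size $N$, up to logarithms. In the example of Section 4, the first commutator $[\widehat A(0),\widehat A']$ already has size at least $cN^{3/2}$.

Three issues remain. The first is whether $N^\delta$ can be replaced by a power of $\log N$, for instance for analytic coefficients. Theorem 3.1 does not give a bound independent of $N$, and its constants grow quickly as $\delta\to0$. We have not tested the method numerically, and would expect only $p=2$ and $p=4$ to be of practical use.

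The second is the scope of Lemma 3.2. Its proof uses a uniform periodic grid and coefficients that are smooth in space. Reflecting boundaries, rough media and coefficients that depend on the solution are not covered. The other estimates of Section 3 use only the conclusions of that lemma, so an extension needs to establish only those.

The third is the cost of a single operation. As is customary for diagonalization methods, we have counted every shifted solve as one unit. For waves these are Helmholtz-like problems, whose efficient solution was raised as an open issue in [23] and is not addressed here.

## References

[1] G. E. Blelloch, *Prefix sums and their applications*, Tech. Report CMU-CS-90-190, Carnegie Mellon University, 1990.

[2] N.-H. Chia, K.-M. Chung, Y.-C. Hsieh, H.-H. Lin, Y.-T. Lin and Y.-C. Shen, *On the impossibility of general parallel fast-forwarding of Hamiltonian simulation*, Proc. 38th Computational Complexity Conference, 2023.

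[3] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, *Theory of Trotter error with commutator scaling*, Phys. Rev. X, 11 (2021), 011020.

[4] L. Demanet and L. Ying, *Fast wave computation via Fourier integral operators*, Math. Comp., 81 (2012).

[5] G. Čaklović, *ParaDiag and Collocation Methods: Theory and Implementation*, PhD thesis, Karlsruhe Institute of Technology, 2023 (source of the estimate quoted from [12]).

[6] M. J. Gander and L. Halpern, *Time parallelization for nonlinear problems based on diagonalization*, in Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017.

[7] M. J. Gander and S.-L. Wu, *Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique*, Numer. Math., 143 (2019).

[8] M. J. Gander, S.-L. Wu and T. Zhou, *Time parallelization for hyperbolic and parabolic problems*, Acta Numer., 34 (2025); arXiv:2503.13526.

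[9] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[10] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[11] M. Hochbruck and C. Lubich, *On Magnus integrators for time-dependent Schrödinger equations*, SIAM J. Numer. Anal., 41 (2003).

[12] J. Hope-Collins, A. Hamdan, W. Bauer, L. Mitchell and C. Cotter, *asQ: parallel-in-time finite element simulations using ParaDiag for geoscientific models and beyond*, arXiv:2409.18792.

[13] R. Jackiw and C. Rebbi, *Solitons with fermion number 1/2*, Phys. Rev. D, 13 (1976).

[14] X.-L. Lin, C. Li and S. Y. Hon, *On the GMRES convergence theory of block α-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs*, arXiv:2612.23872.

[15] Z. Lu et al., *Towards a modern theory of time parallelization for nonlinear ODEs*, arXiv:2612.35749.

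[16] Y. Maday and E. M. Rønquist, *Parallelization in time through tensor-product space-time solvers*, C. R. Math. Acad. Sci. Paris, 346 (2008).

[17] E. McDonald, J. Pestana and A. Wathen, *Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations*, SIAM J. Sci. Comput., 40 (2018).

[18] K. Mizuta, T. N. Ikeda and K. Fujii, *Explicit error bounds with commutator scaling for time-dependent product and multi-product formulas*, arXiv:2410.14243.

[19] A. S. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

[20] M. Neumüller and I. Smears, *Time-parallel iterative solvers for parabolic evolution equations*, SIAM J. Sci. Comput., 41 (2019).

[21] M. Suzuki, *Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations*, Phys. Lett. A, 146 (1990).

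[22] G. H. Wannier, *Wave functions and effective Hamiltonian for Bloch electrons in an electric field*, Phys. Rev., 117 (1960).

[23] S.-L. Wu, T. Zhou and Z. Zhou, *Stability implies robust convergence of a class of preconditioned parallel-in-time iterative algorithms*, arXiv:2102.04646.

[24] H. De Sterck, R. D. Falgout and O. A. Krzysik, *Fast multigrid reduction-in-time for advection via modified semi-Lagrangian coarse-grid operators*, SIAM J. Sci. Comput., 45 (2023).
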